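# The Price of Independent Logging in Counterfactual Learning of Multi-Label Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cost of learning from logged bandit feedback depends heavily on whether the logging policy draws fresh randomness for each prediction. We study logistic policies over $q$ labels whose weights lie within Frobenius distance $B\ge1$ of the logging policy's weights. Contexts and bounded, possibly noisy losses are arbitrary, and the learner may output any policy.

First, we implement the logging policy with reusable random seeds, leaving the distribution of every record unchanged. Regret $\epsilon$ then takes $(1/\epsilon)^{O(B^2)}$ records, whatever $q$ is, and one pass over the log. Next, we prove that independent logs need $\Theta(q)$ records for fixed $B$ and small fixed $\epsilon$. Finally, we bound the trade-off between computation and accuracy for statistical query learners on independent logs, from above and below. For $B^2=\ln q$ and $\epsilon=1/8$, such learners need $2^{\Omega(q)}$ queries of inverse-polynomial tolerance. With reused seeds, polynomial time suffices.

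## 1. Introduction

Interactive systems record their inputs, their predictions and the feedback those predictions received. Swaminathan and Joachims (2015) proposed Counterfactual Risk Minimization (CRM) for learning from such records. Their generalization bound lets a learner compete with any hypothesis whose importance weights have moderate variance. Their algorithm, POEM, applies the principle to exponential models. It aims to handle exponentially large output spaces at about the cost of supervised learning.

POEM optimizes a non-convex objective locally, which leaves a basic question open. If the variance is small enough for the log to identify a good policy, can such a policy be found efficiently?

We study this question for the multi-label model on which POEM was evaluated. The answer depends on an assumption that is usually treated as a convenience: that the logging policy randomizes independently in each round. We prove three results for hypotheses within distance $B$ of the logging policy.

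**Reused seeds make learning easy.** The logging policy can be run from random seeds, each of which serves a batch of inputs. Every record keeps its distribution and its propensity, and the logger never looks at the feedback. The seed with the best average loss has regret at most $\epsilon$ after $(1/\epsilon)^{O(B^2)}$ records (Theorem 1). For fixed $\epsilon$ and large $B\le\sqrt q$, interactive learners can improve only the constant in the exponent.

**Independent logs allow a trade-off.** Put
$$k=B^2+\frac{\ln(1/\epsilon)}{\ln\left(2+\ln(1/\epsilon)/B^2\right)}. \tag{1}$$
For any $\ell\in[k,q]$, regret $O(\epsilon)$ is attainable from $\ell\,(eq/\ell)^{O(k)}\epsilon^{-O(1)}$ independent records. The running time is $e^{O(\ell)}q^{O(k)}\epsilon^{-O(B^2)}$ times the number of features (Theorem 2).

**This trade-off is unavoidable for statistical query learners.** Once $k$ exceeds a universal constant, such a learner needs either $\Omega(\epsilon e^{\ell/4})$ queries or tolerance below $2(\ell/eq)^{\Omega(k)}$ (Theorem 4). Moreover, every learner, of any kind, needs more than $q$ independent records to reach a small constant regret when $q$ is large (Theorem 3).

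Two logs whose records have identical distributions can therefore differ exponentially in the work they demand of a statistical query learner. The hard instances have small variance, and they become easy without interaction or full-information feedback.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 develops seed reuse, and Section 5 gives the algorithm for independent logs. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. Related Work

Work on the computational side of counterfactual learning has followed two main routes. The first studies the objective. Importance-weighted objectives for softmax policies can have many local optima, which motivates convex surrogates (Chen et al., 2019; Aouali and Sakhi, 2025). The second assumes an optimization oracle (Wang et al., 2024). Our upper bounds use neither an oracle nor a realizability assumption, and our lower bounds are not tied to an objective.

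For a single binary label with supervised feedback, Shalev-Shwartz et al. (2011) agnostically learn sigmoids of norm $B$ in time $\exp(O(B\ln(B/\epsilon)))$. Zhang et al. (2015) obtain global guarantees from random initialization. The joint feature map of the multi-label model has norm of order $\sqrt q$, so bounds in terms of that norm would put $q$ in the exponent. Golowich et al. (2024) separate reward-free reinforcement learning from supervised learning under a cryptographic assumption. Our separation is between two non-adaptive implementations of one policy.

Seed reuse combines known ingredients. Holding a parameter perturbation fixed is familiar from parameter-space exploration (Sehnke et al., 2010; Vemula et al., 2019). London and Sandler (2019) treat a logging policy as a prior over hypotheses. The logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974; Stefanski, 1991). The benefit of reuse resembles that of membership queries over random examples (Goldreich and Levin, 1989), although here the contexts cannot be chosen.

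Section 5 builds on low-degree approximation (Linial et al., 1993; Kalai et al., 2008). Its weights, truncated at degree one, are those of the slate estimator of Swaminathan et al. (2017). Section 6 uses moment matching by duality (Dachman-Soled et al., 2015), a hidden direction (Diakonikolas et al., 2017) and average correlations (Feldman et al., 2017). Trade-offs of a similar shape are known for the planted problem of tensor PCA (Wein et al., 2019). Our upper bound holds for every distribution of contexts and losses.

## 3. Learning Setting: Two Ways to Log One Policy

Inputs $x$ are drawn i.i.d. from an unknown distribution, and predictions are vectors $y\in\{\pm1\}^q$. The loss $\delta\in[-1,0]$ is drawn afresh in each round from an unknown distribution depending on $(x,y)$. The risk $R(h)$ of a policy $h$ is its expected loss.

Label $l$ has known features $\phi_l(x)\in\mathbb R^p$ with $\|\phi_l(x)\|\le1$, and a known offset $\beta_l(x)\in\mathbb R$. For $W=(w_1,\dots,w_q)$ and $\sigma(t)=1/(1+e^{-t})$, let
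$$h_W(y\mid x)=\prod_{l=1}^q\sigma\big(y_l(\beta_l(x)+w_l\cdot\phi_l(x))\big).$$
The logging policy is $h_0$. Its own weights are absorbed in the offsets. The regret of an arbitrary policy $h$ is
$$R(h)-\min_{\|W\|_F\le B}R(h_W).$$
Throughout, $B\ge1$, $0<\epsilon\le1/8$, $L=\ln(1/\epsilon)$, and $k$ is given by (1). Running times count real arithmetic, standard scalar functions and draws from standard scalar distributions at unit cost.

**Variance.** The second derivative of $t\mapsto\ln(1+e^t)$ is at most $1/4$. Hence, with $t_l=w_l\cdot\phi_l(x)$, the importance weight of label $l$ has second moment at most $e^{t_l^2/4}$. Therefore
$$\mathbb E_{y\sim h_0(x)}\big[(h_W/h_0)^2\big]\le e^{B^2/4}. \tag{2}$$
In particular, $B^2=O(\ln q)$ gives polynomial variance.

**Independent logs.** An independent log consists of i.i.d. records $(x,y,\delta)$ with $y\sim h_0(x)$. The learner knows $h_0$, and hence all propensities.

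A *statistical query* (SQ) learner (Kearns, 1998) adaptively chooses functions $\psi(x,y,\delta)\in[-1,1]$. It receives their expectations under the law of one record, up to an adversarial error $\kappa$ called the tolerance. This models methods that use the log only through averages, such as clipped risk estimates, variance penalties and their gradients.

**Table 1.** The two ways of logging $h_0$, as $q$ grows.

| | Independent log | Reused seeds |
|---|---|---|
| Law of each prediction | $h_0(x)$ | $h_0(x)$ |
| Records, for fixed $B$ and small fixed $\epsilon$ | $\Theta(q)$ | $O(1)$ |
| Records, for $B^2=\ln q$ and $\epsilon=1/8$ | $\mathrm{poly}(q)$ | $\mathrm{poly}(q)$ |
| Computation in that case | $2^{\Omega(q)}$ SQs of tolerance $1/\mathrm{poly}(q)$ | time $p\cdot\mathrm{poly}(q)$ |

## 4. Learning Principle: Seed Reuse

The policy $h_W$ adds independent logistic noise to each label's score and predicts the signs. We will move this noise into the weights, where it can be held fixed.

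**Lemma 1.** *Let $\tau=\sum_{j\ge1}2E_j/j^2$, where the $E_j$ are independent standard exponentials, and let $Z$ be an independent standard normal. Then $\sqrt\tau Z$ is standard logistic, and*
$$\mathbb E\,e^{a/\tau}\le e^{4a}\qquad\text{for }0\le a\le1/2.$$

*Proof.* We have
$$\mathbb E\,e^{-\tau s^2/2}=\prod_j(1+s^2/j^2)^{-1}=\frac{\pi s}{\sinh\pi s},$$
which is the logistic characteristic function. Since $\sinh t\ge te^{t/2}/2$ for $t\ge0$, Markov's inequality gives $\Pr(\tau\le1/u)\le2\exp(s^2/(2u)-\pi s/2)$. Taking $s=\pi u/2$ yields $\Pr(1/\tau\ge u)\le2e^{-u}$. Integrating this tail gives $\mathbb E\,e^{a/\tau}\le1+2a/(1-a)\le e^{4a}$. ∎

A *seed* is a list $\omega=(\tau_l,v_l)_{l\le q}$. Under the law $P_W$, its $q$ entries are independent, $\tau_l$ is distributed as $\tau$, and $v_l\mid\tau_l\sim N(w_l,\tau_lI_p)$. The *seeded policy* $T_\omega$ draws fresh standard normals $Z_l$ and predicts the signs of
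$$s_l=\beta_l(x)+v_l\cdot\phi_l(x)+\sqrt{\tau_l(1-\|\phi_l(x)\|^2)}\,Z_l.$$

**Proposition 1.** *For every $W$, $\mathbb E_{\omega\sim P_W}T_\omega=h_W$. If $\|W\|_F\le B$ and $s=1/(2B^2)$, then $\mathbb E_{P_W}(dP_W/dP_0)^s\le e^2$.*

*Proof.* Given $\tau_l$, the score $s_l$ is normal with mean $\beta_l+w_l\cdot\phi_l$ and variance $\tau_l$. Lemma 1 and independence across labels give the first claim. By the Gaussian likelihood ratio formula, the moment in the second claim equals
$$\prod_l\mathbb E\exp\left(\frac{s(1+s)\|w_l\|^2}{2\tau}\right)\le\prod_le^{4s\|w_l\|^2}\le e^2.\qquad∎$$

Thus every hypothesis is a reweighting of the logging policy's own seeds. Some seeds are at least as good as this weighted average, and the moment bound shows that they are not too rare.

**Seed reuse.** Draw $m$ independent seeds from $P_0$, and serve $b$ inputs with each. Afterwards, output the seeded policy with the smallest average logged loss.

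**Theorem 1.** *For $0<\gamma<1$, take*
$$m=\left\lceil(45/\epsilon)^{2B^2+1}\ln(2/\gamma)\right\rceil,\qquad b=\left\lceil8\epsilon^{-2}\ln(4m/\gamma)\right\rceil.$$
*Each of the $mb$ records has the same law as a record of an independent log. With probability at least $1-\gamma$, the output has regret at most $\epsilon$. Logging and learning together take time $O(mbpq)$.*

*Proof.* The claim about the records is Proposition 1 with $W=0$, and the running time is immediate.

Let $W$ be optimal, and let $A=\{\omega:R(T_\omega)\le R(h_W)+\epsilon/2\}$. Under $P_W$, the nonnegative variable $1+R(T_\omega)$ has mean $1+R(h_W)\le1$. Markov's inequality gives
$$P_W(A)\ge1-\frac1{1+\epsilon/2}\ge\frac\epsilon3.$$
Put $\Gamma=(6e^2/\epsilon)^{2B^2}$. By Proposition 1, $P_W(dP_W/dP_0>\Gamma)\le\epsilon/6$. Consequently
$$P_0(A)\ge\frac{\epsilon}{6\Gamma}\ge(\epsilon/45)^{2B^2+1}.$$
Some logged seed therefore lies in $A$, except with probability $\gamma/2$.

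Given the seeds, each batch consists of i.i.d. losses of its seeded policy. By Hoeffding's inequality, all $m$ averages are within $\epsilon/4$ of their means, except with probability $\gamma/2$. On both events the regret is at most $\epsilon$. ∎

A learner with interactive control or full-information feedback can simulate this procedure, so it has the same guarantee.

### 4.1 Other Structured Predictors

Proposition 1 reproduces the joint law of the noisy scores. Theorem 1 therefore also holds when the signs are replaced by any fixed decoder of those scores, such as sorting or maximum-weight matching, with the decoder's cost added. The features and offset of label $l$ may even depend on earlier scores, because $(\tau_l,v_l)$ is independent of them.

If the score noise is standard Gaussian, take $\tau\equiv1$. Cauchy–Schwarz then gives $P_0(A)\ge P_W(A)^2e^{-B^2}$, so $m=\lceil9e^{B^2}\epsilon^{-2}\ln(2/\gamma)\rceil$ suffices.

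### 4.2 What does reuse cost?

The expected loss during logging is unchanged, and unclipped propensity-weighted estimates remain unbiased. Keeping one record per seed gives an independent log. The main restriction is that the features must be known when the log is collected.

Recording seeds without reusing them does not help. Given $(x,y)$, a seed that was used once is independent of $\delta$ and has a known law, so the learner could have generated it.

## 5. Learning Algorithm: Truncated Weights for Independent Logs

An independent log cannot generally evaluate $T_\omega$, whose importance weights can have variance exponential in $q$. We reduce this variance in two ways. We average several seeds label by label, which costs computation. We also discard high-order interactions between labels.

**Theorem 2.** *Let $k\le\ell\le q$. There is a learner with expected regret at most $19\epsilon$ that uses*
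$$\ell\,(eq/\ell)^{O(k)}\epsilon^{-O(1)}\ \text{independent records and time}\ \ p\,e^{O(\ell)}q^{O(k)}\epsilon^{-O(B^2)}.$$
*It can instead be run with $e^{O(\ell)}q^{O(k)}\epsilon^{-O(B^2)}$ statistical queries of tolerance $(\ell/eq)^{O(k)}\epsilon^{O(1)}$. All implied constants are universal.*

Replacing $\epsilon$ by $\epsilon/19$ multiplies $k$ by at most three. In this section, $\mathbb E_0$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $y\sim h_0(x)$ for fixed $x$. Set
$$K=\lceil3k\rceil,\qquad r=\lceil\ell/k\rceil,\qquad V=(eq/\ell)^K,\qquad U=2V/\epsilon,$$
$$M=e^{B^2/4}/\epsilon,\qquad N=2e^{8\ell}(4B^2/\epsilon)^{2B^2},\qquad m=\lceil4NU^2/\epsilon^2\rceil.$$

For a product policy $h=\prod_lh_l$, let $a_l=h_l(y_l\mid x)/h_{0,l}(y_l\mid x)-1$ and $\alpha_l(h)=\mathbb E_0a_l^2$. Then $h/h_0=\prod_l(1+a_l)$. Define the *truncated weight*
$$f_h=\sum_{|I|\le K}\prod_{l\in I}a_l.$$
The $a_l$ are independent and centered, so the terms of this sum are orthogonal. Hence
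$$\mathbb E_0f_h=1,\qquad\|f_h\|_2^2=\sum_{|I|\le K}\prod_{l\in I}\alpha_l(h).$$
Both $f_h$ and its norm can be computed in $O(qK)$ operations.

**Algorithm.**

1. For each $j\le m$, draw $r$ seeds from $P_0$. Let $\bar T_j$ be the product policy whose probability for each label is the average over the $r$ seeded policies. Set $F_j(x,\cdot)=f_{\bar T_j}(x,\cdot)$ if $\|f_{\bar T_j}(x,\cdot)\|_2\le U$, and $F_j(x,\cdot)=1$ otherwise.
2. Use exponentiated gradient to minimize, over the convex hull of the $F_j$, the convex objective
$$J(F)=\mathbb E\big[\delta F(x,y)+2\operatorname{dist}(F(x,y),[0,M])\big].$$
3. Let $\bar F$ be the resulting $F$ clipped to $[0,M]$. To predict, propose $y\sim h_0(x)$ and accept it with probability $\bar F(x,y)/M$. After $\lceil2ML\rceil$ rejections, predict arbitrarily.

### 5.1 Approximating Every Hypothesis

**Proposition 2.** *If $\|W\|_F\le B$, the convex hull contains a function $F^*$, depending on the seeds, such that $\mathbb E_{\rm seeds}\|F^*-h_W/h_0\|_1\le4\epsilon$ for every $x$.*

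*Proof.* We make four approximations, each with error at most $\epsilon$.

*Conditioning.* Let $P$ be the law of $r$ independent seeds from $P_W$, so that $\mathbb E_P\bar T=h_W$. Call label $l$ heavy if $\|w_l\|^2>1/2$. There are at most $2B^2$ heavy labels. Put $\eta=\epsilon/(4B^2)$, and obtain $P'$ from $P$ by conditioning on
$$\sum_{i=1}^r1/\tau_{l,i}\le4r+2\ln(1/\eta)\qquad\text{for every heavy }l.$$
By Lemma 1 with $a=1/2$, each condition fails with probability at most $\eta$. Thus $P'\le P/(1-\epsilon/2)$, and the labels remain independent under $P'$.

It follows that $h'=\mathbb E_{P'}\bar T$ is a product policy with $h'\le h_W/(1-\epsilon/2)$. Using (2),
$$\|(h'-h_W)/h_0\|_1\le\epsilon,\qquad\prod_l(1+\alpha_l(h'))\le\tfrac{16}9e^{B^2/4}\le e^{B^2}.$$

Let $\Lambda=dP'/dP_0^{\otimes r}$. Given the scales, the Gaussian likelihood ratio of label $l$ has second moment $\exp(\|w_l\|^2\sum_i1/\tau_{l,i})$. Bound this by the conditioning for heavy labels, and by Lemma 1 for the others. Since $rB^2\le2\ell$,
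$$\mathbb E_{P_0^{\otimes r}}\Lambda^2\le(1-\epsilon/2)^{-2}e^{4rB^2}\eta^{-2B^2}\le N. \tag{3}$$

*Truncation.* By multilinearity and independence across labels, $\mathbb E_{P'}f_{\bar T}=f_{h'}$. Let $\rho=2+L/B^2$. Bernoulli's inequality gives
$$\|f_{h'}-h'/h_0\|_2^2\le\rho^{-K}\prod_l(1+\rho\,\alpha_l(h'))\le\rho^{-K}e^{\rho B^2}\le\epsilon^2.$$
The last step uses $K\ln\rho\ge2B^2+3L$.

*Discarding large weights.* Let $\pi_l$ and $\pi'_l$ be the probabilities of $y_l=1$ under $h_0$ and $h_W$. Under $P$, the corresponding probability under $\bar T$ has mean $\pi'_l$ and variance at most $\pi'_l(1-\pi'_l)/r$. Since $\ln\sigma'$ is 1-Lipschitz,
$$\frac{\pi'_l(1-\pi'_l)}{\pi_l(1-\pi_l)}\le e^{|t_l|}\le e^{1+t_l^2/4}.$$
Therefore $\mathbb E_P\alpha_l(\bar T)\le e^{t_l^2/4}-1+e^{1+t_l^2/4}/r$. With $\nu=\ell/q\le1$, we obtain
$$\mathbb E_P\|f_{\bar T}\|_2^2\le\nu^{-K}\prod_l\big(1+\nu\,\mathbb E_P\alpha_l(\bar T)\big)\le\nu^{-K}e^{B^2/4}(1+e\nu/r)^q\le\nu^{-K}e^{3k}\le V.$$
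Under $P'$ this moment is at most $2V$. Let $F$ be the function that Step 1 forms from $\bar T$. Because $\|f_{\bar T}-1\|_1\le\|f_{\bar T}\|_2$,
$$\mathbb E_{P'}\|F-f_{\bar T}\|_1\le2V/U=\epsilon.$$

*Sampling.* Let $\Lambda_j$ be the value of $\Lambda$ at the $j$th tuple of seeds. Put $\bar\Lambda=m^{-1}\sum_j\Lambda_j$ and $\tilde F=m^{-1}\sum_j\Lambda_jF_j$. By (3) and $\|F_j\|_2\le U$,
$$\mathbb E\|\tilde F-\mathbb E_{P'}F\|_2\le U\sqrt{N/m},\qquad\mathbb E|\bar\Lambda-1|\le\sqrt{N/m}.$$
Take $F^*=\tilde F/\bar\Lambda$, or $F^*=F_1$ if $\bar\Lambda=0$. In either case $\|F^*-\tilde F\|_2\le U|\bar\Lambda-1|$. The error of this step is at most $2U\sqrt{N/m}\le\epsilon$. ∎

### 5.2 Optimization and Rounding

*Proof of Theorem 2.* We use the inequality $(t-c)_+\le t^2/(4c)$ for $c>0$. Together with (2), it gives $J(h_W/h_0)\le R(h_W)+\epsilon$. The integrand of $J$ is 3-Lipschitz in $F$. By Proposition 2, the minimum of $J$ over the hull is at most $R(h_W)+13\epsilon$ in expectation.

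*Optimization.* Write $F=\sum_j\lambda_jF_j$. A subgradient of $J$ in $\lambda$ has coordinates $\mathbb E[\zeta F_j]$, where $\zeta=\zeta(x,y,\delta)\in[-3,3]$ is computable from $F$. Clipping $F_j$ at $\pm U^2/\epsilon$ changes this expectation by at most $\epsilon$.

One fresh record thus gives a subgradient estimate with entries of size $O(U^2/\epsilon)$ and bias at most $\epsilon$ per entry. Alternatively, $m$ queries of tolerance $\epsilon^2/(3U^2)$ give such an estimate with error at most $2\epsilon$ per entry.

For linear losses with entries bounded by $G$, exponentiated gradient has average regret $O(G\sqrt{\ln m/n})$ over $n$ steps. An error of $2\epsilon$ per entry adds at most $4\epsilon$. After $n=O(U^4\epsilon^{-4}\ln m)$ steps, the averaged iterate therefore satisfies
$$\mathbb EJ(F)\le R(h_W)+18\epsilon.$$

*Rounding.* Fix $x$, and put $Z=\mathbb E_0\bar F$ and $D=\|F-\bar F\|_1$. Since $\mathbb E_0F=1$, we have $|Z-1|\le D$.

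If $Z\ge1/2$, Step 3 fails to accept with probability at most $\epsilon$. An accepted prediction has density $\bar F/Z$ relative to $h_0$, and $\|\bar F/Z-F\|_1\le2D$. The risk at $x$ is then at most $\mathbb E[\delta F\mid x]+2D+\epsilon$.

If $Z<1/2$, then $\mathbb E[\delta F\mid x]+2D\ge D-Z\ge1-2Z>0$, which exceeds every risk. In both cases the bound holds, so the output has risk at most $J(F)+\epsilon$.

Finally, $m=e^{O(\ell)}q^{O(k)}\epsilon^{-O(B^2)}$ and $\ln m=O(\ell\ln(U/\epsilon))$. Each gradient step or proposal takes time $mp\cdot\mathrm{poly}(q)$. This gives the stated costs. ∎

## 6. Lower Bounds

All instances in this section have one context, $p=1$, $\phi_l=1$ and $\beta_l=0$. The logging policy is thus uniform, and label $l$ has mean $\tanh(w_l/2)$ under $h_W$. Learners may be randomized and may output any policy.

### 6.1 Do independent logs need more records?

**Theorem 3.** *There are universal constants $\epsilon_0>0$ and $q_0$ such that, for $q\ge q_0$ and $B\ge1$, every learner using at most $q$ independent records has expected regret at least $\epsilon_0$ on some instance.*

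*Proof.* Draw $z\sim N(0,I_q)$. Let $G(t)=e^{-1/2}-\cos t$, and let $\eta\le1/4$ be a small constant. Take $\delta\in\{-1,0\}$ with
$$\Pr(\delta=-1\mid y)=\tfrac12\big(1+\eta G(z\cdot y/\sqrt q)\big).$$
Consider the hypothesis $w_l=\operatorname{sign}(z_l)/\sqrt q$. Over the joint draw of $z$ and $y\sim h_W$, the central limit theorem gives $z\cdot y/\sqrt q\Rightarrow N(1/\sqrt{2\pi},1)$. Hence $\mathbb EG$ tends to $e^{-1/2}(1-\cos(1/\sqrt{2\pi}))>0.04$.

Now let $u_i=y_i/\sqrt q$ be the normalized logged predictions. The posterior density of $z$ is proportional to $\exp(-\|z\|^2/2+\Psi(z))$, where
$$\Psi(z)=\sum_i\ln\big(1\pm\eta G(z\cdot u_i)\big)$$
and the signs are determined by the losses. The function $\Psi$ is even, and $\|\nabla^2\Psi\|\le3\eta\|\sum_iu_iu_i^\top\|$.

A random sign matrix with $q$ columns and at most $q$ rows has norm $O(\sqrt q)$ with probability at least $1-2e^{-q}$ (Vershynin, 2018, Theorem 4.4.5). On that event $\|\nabla^2\Psi\|\le a:=C\eta$ for a universal $C$. Choose $\eta$ so that $a\le0.005$.

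Fix a unit vector $u$. The function $\partial_u\Psi$ is odd and $a$-Lipschitz. The posterior is symmetric and $(1-a)$-strongly log-concave, so it satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2/(1-a)$. Thus $\mathbb E|\partial_u\Psi|\le2a$.

Let $\varphi(s)$ be the posterior mean of $\cos(s\,z\cdot u)$. Integration by parts gives
$$|\varphi'(s)+s\varphi(s)|=\big|\mathbb E[\sin(s\,z\cdot u)\,\partial_u\Psi]\big|\le2a.$$
Since $\varphi(0)=1$, it follows that $|\varphi(1)-e^{-1/2}|\le2a$. Every prediction therefore has posterior mean of $G$ at most $0.01$.

Allowing for the exceptional event, the learner's overall mean of $G$ is at most $0.02$ for large $q$. Its regret, averaged over $z$, is at least $\eta/100$. ∎

Theorem 2 with $\ell=q$ matches this bound for fixed $B$ and $\epsilon<\epsilon_0$. With reused seeds, the number of records does not depend on $q$.

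### 6.2 Do independent logs need more computation?

**Theorem 4.** *There are universal constants $c,k_0>0$ with the following property. Let $k_0\le k\le\ell\le q$. An SQ learner with tolerance $\kappa\ge2(\ell/eq)^{ck}$ and expected regret at most $\epsilon$ on all instances must make at least $\frac\epsilon2e^{\ell/4}$ queries.*

We first construct a reward that some hypothesis can exploit but that has no low-order correlations with the labels. Let $\mu_\theta$ be the product measure on $\{\pm1\}^q$ with all means equal to $\theta$. Inner products and norms refer to $\mu_0$.

**Lemma 2.** *For $k_0\le k\le q$, there are an integer $d$ with $k/4000\le d\le k$, a bias $0\le\theta\le B/(6\sqrt q)$, and a permutation-invariant $G:\{\pm1\}^q\to[-1,1]$ such that $G$ is orthogonal to all polynomials of degree below $d$, and $\mathbb E_{\mu_\theta}G\ge4\epsilon$.*

*Proof.* Averaging over permutations preserves the other properties, so we may ignore invariance. At least one of the two terms in (1) is at least $k/2$.

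*Case 1: $B^2\ge k/2$.* Take $\theta=B/(6\sqrt q)$, $d=\lfloor B^2/1000\rfloor$ and $A=\{y:\sum_ly_l\ge\theta q/2\}$. Hoeffding's inequality gives
$$\mu_0(A)\le e^{-B^2/288},\qquad\mu_\theta(A^c)\le e^{-B^2/288}. \tag{4}$$
Every polynomial $P$ of degree at most $d$ satisfies $\|P\|_2\le e^d\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). For large $k_0$, Cauchy–Schwarz gives
$$\mathbb E|P|1_A\le e^{d-B^2/576}\,\mathbb E|P|\le\tfrac1{101}\mathbb E|P|.$$
Hence $|\mathbb EP1_A|\le\frac1{100}\mathbb E|P|1_{A^c}$. By Hahn–Banach, there is a function $G$ on $A^c$, bounded by $1/100$, with $\mathbb EPG1_{A^c}=-\mathbb EP1_A$ for all such $P$. Set $G=1$ on $A$. By (4), $\mathbb E_{\mu_\theta}G\ge1/2\ge4\epsilon$.

*Case 2: $L/\ln(2+L/B^2)\ge k/2$.* Take
$$d=\left\lfloor\frac{L}{24\ln(2+L/B^2)}\right\rfloor,\qquad\theta=\frac{\min(B,\sqrt d)}{6\sqrt q}.$$
Choose disjoint blocks $I_1,\dots,I_d$ of $s=\lfloor q/d\rfloor$ labels each, and put
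$$G(y)=\sqrt\epsilon\,\prod_{j=1}^d\sin\Big(s^{-1/2}\sum_{l\in I_j}y_l\Big).$$
Each factor has mean zero under $\mu_0$, which gives the orthogonality.

Let $t=\theta\sqrt s$, so that $\min(1,B/\sqrt d)/9\le t\le1/6$. Under $\mu_\theta$, each factor has mean $\operatorname{Im}(\cos s^{-1/2}+i\theta\sin s^{-1/2})^s$. This complex power has modulus at least $1/2$ and argument in $[0.78t,1.56t]$, so the mean is at least $t/3$. Since $d\le L$,
$$\mathbb E_{\mu_\theta}G\ge\sqrt\epsilon\,\exp\Big(-d\big(\ln27+\tfrac12\ln(2+L/B^2)\big)\Big)\ge\epsilon^{3/4}.$$
This is at least $4\epsilon$, because large $k_0$ forces large $L$ in this case. ∎

Let $g$ have Fourier coefficients $\hat g(I)=e^{-|I|}\hat G(I)$. Equivalently, $g$ is the average of $G$ after each coordinate is multiplied by an independent sign of mean $1/e$. In particular, $|g|\le1$. For $z\in\{\pm1\}^q$, put $g_z(y)=g(z_1y_1,\dots,z_qy_q)$.

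**Lemma 3.** *With $\bar u=z\cdot z'/q$,*
$$|\langle g_z,g_{z'}\rangle|\le e^{-d/2}\big(|\bar u|^d+(d/q)^{d/2}\big).$$

*Proof.* Let $u_l=z_lz'_l$, and let $S_j$ be the coefficient of $\xi^j$ in $\prod_l(1+u_l\xi)$. By permutation invariance,
$$\langle g_z,g_{z'}\rangle=\sum_{j=d}^qc_j\,e^{-2j}S_j\Big/\binom qj,$$
where $c_j=\sum_{|I|=j}\hat G(I)^2$ and $\sum_jc_j\le1$.

For complex $\xi$, we have $|\prod_l(1+u_l\xi)|\le\exp(q|\bar u||\xi|+q|\xi|^2/2)$. Put $t=\max(|\bar u|,\sqrt{j/q})$. Cauchy's estimate at radius $j/(qt)$ gives
$$|S_j|\le e^{3j/2}(qt/j)^j\le e^{3j/2}t^j\binom qj.$$
The $j$th summand is therefore at most $c_j\max(\bar u^2/e,\ j/(eq))^{j/2}$ in absolute value. The factor multiplying $c_j$ is nonincreasing in $j$ on $[1,q]$, which proves the claim. ∎

*Proof of Theorem 4.* Draw $z$ uniformly, and take $\delta\in\{-1,0\}$ with $\Pr(\delta=-1\mid y)=(1+g_z(y))/2$.

Since $B^2\le q$, we have $e^{-1}\tanh(B/(2\sqrt q))\ge B/(6\sqrt q)$. So there is $a\le B/\sqrt q$ with $e^{-1}\tanh(a/2)=\theta$. The hypothesis $w_l=az_l$ has risk
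$$-\tfrac12(1+\mathbb E_{\mu_\theta}G)\le-\tfrac12-2\epsilon.$$

Call the instance with $g_z$ replaced by zero the null instance. The expectation of a query $\psi$ differs from its null value by $\langle f,g_z\rangle$, where $f(y)=(\psi(y,-1)-\psi(y,0))/2\in[-1,1]$.

Suppose that $\mathcal Z=\{z:\langle f,g_z\rangle>\kappa\}$ has probability at least $e^{-\ell/4}$. For fixed $z$ and uniform $z'$, Khintchine's inequality gives $\mathbb E|\bar u|^\ell\le(\ell/q)^{\ell/2}$. Since $d\le\ell$, Jensen's inequality yields
$$\mathbb E\big[|\bar u|^d\mid z'\in\mathcal Z\big]\le e^{d/4}(\ell/q)^{d/2}.$$
By Cauchy–Schwarz and Lemma 3,
$$\kappa^2<\big\|\mathbb E[g_z\mid z\in\mathcal Z]\big\|_2^2\le2e^{-d/4}(\ell/q)^{d/2}\le2(\ell/eq)^{d/4}.$$
With $c=1/32000$ we have $ck\le d/8$, so this contradicts the assumption on $\kappa$. The same argument applies to $-f$. For each fixed query, the null answer is thus valid except with probability $2e^{-\ell/4}$ over $z$.

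Let the oracle return the null answer whenever it is valid. A learner making $Q$ queries then behaves as on the null instance, except with probability $2Qe^{-\ell/4}$. Its output on the null instance is independent of $z$. That output has expected risk $-1/2$, because $\mathbb E_zg_z(y)=0$ for every $y$.

The expected regret, averaged over $z$, is therefore at least $2\epsilon-2Qe^{-\ell/4}$. This is at most $\epsilon$ only if $Q\ge\frac\epsilon2e^{\ell/4}$. ∎

### 6.3 How large is the gap?

**Corollary 1.** *The following statements hold for sufficiently large $q$ and target expected regret $\epsilon$.*

1. *Suppose $k_0\le k\le\sqrt q$ and $\epsilon\ge1/q$. Over SQ learners, the least possible value of $\max(\text{number of queries},1/\kappa)$ is $q^{\Theta(k)}$.*
2. *Let $B^2=\ln q$ and $\epsilon=1/8$. For each fixed $a>0$, SQ learners of tolerance $q^{-a}$ need $2^{\Omega_a(q)}$ queries.*
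3. *Let $B=1$ and $\epsilon=1/q$, so that all importance weights have second moment below $1.3$. For each fixed $a>0$, SQ learners of tolerance $q^{-a}$ need $\exp\big(q/(\ln q)^{O_a(1)}\big)$ queries.*

*In cases 2 and 3, $\mathrm{poly}(q)$ independent records suffice in time $p\,2^{O(q)}$, whereas seed reuse succeeds in time $p\cdot\mathrm{poly}(q)$.*

*Proof.* Apply Theorem 4 with $\ell=q^{3/4}$, $\ell=qe^{-(a+1)/c}$ and $\ell=q(2+\ln q)^{-(a+1)/c}$, respectively. For the upper bounds on independent logs, apply Theorem 2 at accuracy $\epsilon/19$. Use the smallest permitted $\ell$ in case 1, and $\ell=q$ otherwise. For seed reuse, apply Theorem 1 at accuracy $\epsilon/2$ with $\gamma=\epsilon/2$. ∎

In case 2, the number of queries is a fixed power of the size of the output space.

### 6.4 Could interaction do much better than seed reuse?

**Proposition 3.** *If $B^2\le q$, every learner that observes the losses of $n$ adaptively chosen predictions has expected regret at least $1-(n+2)e^{-B^2/288}$ on some instance.*

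*Proof.* Take the set $A$ of (4), draw $z$ uniformly, and set $\delta=-1_A(z_1y_1,\dots,z_qy_q)$. By (4), some hypothesis has risk at most $-1+e^{-B^2/288}$.

Run the learner on all-zero feedback. Its $n$ trials and one prediction of its final policy are then independent of $z$, so each has nonzero true loss with probability at most $e^{-B^2/288}$. If none does, the real run is identical and its final prediction has loss zero. ∎

## 7. Conclusion

Propensities and variances do not determine how hard it is to learn from a log. For logistic multi-label policies, independent randomization forces the number of records to grow linearly in the number of labels. It can also force statistical query learners to do exponential work. Reusing the logging policy's seeds avoids both costs while preserving the law of every record.

Three limitations remain. The computational lower bounds are proved only in the statistical query model, and they use noisy losses. Theorem 1 is exponential in $B^2$, which is unavoidable for $B^2\le q$, but we do not know its best joint dependence on $B$ and $\epsilon$. Finally, our seeds apply to predictors that decode noisy scores. Whether globally normalized random fields with interacting labels admit equally good seeds is open.

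## References

- Andrews, D. and Mallows, C. (1974). Scale mixtures of normal distributions. *JRSS B*.
- Aouali, I. and Sakhi, O. (2025). Off-policy learning in large action spaces: Optimization matters more than estimation. arXiv:2509.03456.
- Chen, M., Gummadi, R., Harris, C. and Schuurmans, D. (2019). Surrogate objectives for batch policy optimization in one-step decision making. *NeurIPS*.
- Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A. and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
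- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
- Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *JACM*.
- London, B. and Sandler, T. (2019). Bayesian counterfactual risk minimization. *ICML*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Sehnke, F. et al. (2010). Parameter-exploring policy gradients. *Neural Networks*.
- Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*
- Stefanski, L. (1991). A normal scale mixture representation of the logistic distribution. *Statistics & Probability Letters*.
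- Swaminathan, A. and Joachims, T. (2015). Counterfactual risk minimization: Learning from logged bandit feedback. *ICML*.
- Swaminathan, A. et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.
- Vemula, A., Sun, W. and Bagnell, J. A. (2019). Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. *AISTATS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, L., Krishnamurthy, A. and Slivkins, A. (2024). Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*.
- Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.
- Zhang, Y., Lee, J., Wainwright, M. and Jordan, M. (2015). Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
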